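\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ax}{Property}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\m}{\boldsymbol{\mu}}

\begin{document}

\title{On a Short Proof of the Centric Consistency of $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the theorem of R.~K{\l}opotek and M.~K{\l}opotek that $k$-means is scale-invariant, $k$-rich and centric-consistent. The core of the theorem is that a globally optimal partition stays optimal when one cluster is shrunk towards its gravity center. Earlier proofs cut the clusters into subclusters, treat the fully collapsed cluster separately, and interpolate by a quadratic polynomial. We replace these steps with one inequality, obtained by comparing the center nearest to a data point with the center nearest to the point of contraction. Short proofs of the remaining parts of the theorem are included. The same argument also covers contractions in which each point has its own factor.
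\end{abstract}

\section{Introduction}

Cluster analysis has many algorithms and few agreed requirements on them. Kleinberg \cite{Kleinberg} proposed three (scale-invariance, richness and consistency) and proved that no clustering function meets them all. The $k$-means algorithm fails the last two. R.~K{\l}opotek and M.~K{\l}opotek \cite{KK17} showed that it does meet a modified system, which we now recall.

A data set is a family $X=(\x_i)_{i\in S}$ of points of $\mathbb{R}^m$, where $S=\{1,\dots,n\}$. We fix $1\le k\le n$. By a \emph{partition} we mean a partition of $S$ into $k$ non-empty clusters. The gravity center of a cluster $A$, or simply its \emph{center}, is $\m_A=\frac1{|A|}\sum_{i\in A}\x_i$.

\begin{ax}
A method is \emph{scale-invariant} if multiplying all distances by a positive constant does not affect its output.
\end{ax}

\begin{ax}
A method is \emph{$k$-rich} if every partition is its output for some data set.
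\end{ax}

\begin{definition}
Let $C$ be a cluster of a partition $\Gamma$ and let $0<\lambda\le1$. The \emph{centric transform}, or $\Gamma^*$ transform, of $X$ is the data set $X'$ with
$$\x_i'=\m_C+\lambda(\x_i-\m_C)\quad (i\in C),\qquad \x_i'=\x_i\quad (i\notin C).$$
\end{definition}

Note that every cluster of $\Gamma$ has the same center in $X'$ as in $X$.

\begin{ax}
A method is \emph{centric-consistent} if a partition $\Gamma$ that it returns is also returned after any $\Gamma^*$ transform.
\end{ax}

The $k$-means cost of a partition $\Gamma$ is
\begin{equation}
Q_X(\Gamma)=\sum_{A\in\Gamma}\sum_{i\in A}\|\x_i-\m_A\|^2 .
\end{equation}
As in \cite{KK17}, \emph{$k$-means-ideal} returns the global minima of $Q_X$. The practical variants choose $k$ data points (seeds) as initial centers and repeat two steps until no center moves:
\begin{enumerate}
\item Give each element to its nearest center, resolving ties in favor of the center seeded first.
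\item Move each center to the gravity center of its elements, if it has any.
\end{enumerate}
The process stops, since moving a center lowers the sum of squared distances and there are finitely many assignments. In \emph{$k$-means-random} the seeds are drawn uniformly without replacement. In \emph{$k$-means++} \cite{AV} the first seed is uniform, and each later one is drawn with probability proportional to its squared distance from the nearest earlier seed.

The main theorem of \cite{KK17}, stated below as Theorem \ref{thm:main}, says that $k$-means has all three properties. We read it as it is proved there. Centric consistency means that both local and global minima of the cost are preserved. For the randomized variants, $k$-richness means success with a positive probability bounded below in terms of $k$ alone, which restarts can bring arbitrarily close to one.

This paper contributes the following:
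\begin{itemize}
\item We prove the preservation of global minima, the hard part of the theorem, directly from one nearest-center inequality. Local minima need only the triangle inequality (Section \ref{sec:centric}).
\item We prove $k$-richness of all three variants on one explicit data set. For $k$-means-random the success bound improves from the $k!/k^k$ of \cite{KK17} to $1/k$ (Section \ref{sec:rich}).
\item We show that the proof for global minima applies unchanged to unequal contraction factors (Section \ref{sec:unequal}).
\end{itemize}
Section \ref{sec:prev} describes the earlier proofs and Section \ref{sec:concl} concludes. Sections \ref{sec:rich} and \ref{sec:centric} are independent of each other.

\section{Previous work}\label{sec:prev}

There are several ways around Kleinberg's impossibility theorem. Ben-David and Ackerman \cite{BA} axiomatize quality measures instead of clustering functions. Cohen-Addad et al.\ \cite{CKM} demand consistency only when the appropriate number of clusters is unchanged. Kuroda et al.\ \cite{KDGT} pass to hierarchical clustering. Centric consistency instead changes the admissible transformations of the data.

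K{\l}opotek and K{\l}opotek \cite{KK17} prove the preservation of global minima in three stages. First they intersect the optimal partition with a competitor and express both costs through the sizes, centers and variances of the pieces. Then they settle the limit case $\lambda=0$ with the help of $k$ auxiliary partitions. Finally they use the fact that the difference of costs is a convex quadratic polynomial in $\lambda$. Local minima are handled by a planar computation with two cases. The result appears again in \cite[Theorems 33--35]{KK22} and in the journal version \cite{KK23}.

M.~K{\l}opotek \cite[Theorem 7]{K22} extends the global statement to the contraction of a subset of a cluster towards the gravity center of that subset. His argument is the closest to ours. It has the same three stages, but the second is shorter: at $\lambda=0$ all collapsed points are reassigned to the competing center nearest to them. We use a center chosen in the same way, and that choice should be credited to him. The new observation is that this center gives the required inequality at the given $\lambda$ itself, so that none of the three stages is needed. Our comparison is with the proofs in \cite{KK17,K22}; we have not examined those printed in \cite{KK22,KK23}.

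The remaining ingredients are known. Inequality (\ref{eq:mono}) below is an instance of the classical monotonicity of nearest-point maps. Formula (\ref{eq:move}) for moving one element is in Duda and Hart \cite{DH}, and its geometry is studied by Telgarsky and Vattani \cite{TV}. For $k$-richness we keep the plan of \cite{KK17}: clusters on a line, ordered by size, with growing gaps and with surplus seeds drifting to the right. Wide-gap arguments for $k$-means-ideal and $k$-means++ also occur in \cite{K24}. We count the favorable seedings by the rotation argument known from the cycle lemma \cite{DM}. A single run of $k$-means-random cannot in general be made to succeed with probability arbitrarily close to one \cite{Kpoor}.

\section{Conformance of $k$-means to scale-invariance and $k$-richness}\label{sec:rich}

Scaling the data by $s>0$ multiplies every cost by $s^2$. It also scales the gravity centers and leaves all seeding probabilities and comparisons of distances unchanged. So all three variants are scale-invariant.

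\begin{theorem}\label{thm:rich}
For every partition $\Gamma$ and every $\varepsilon>0$ there is a data set of distinct points on a line for which $\Gamma$ is the only global minimum, $k$-means++ returns $\Gamma$ with probability at least $1-\varepsilon$, and $k$-means-random returns $\Gamma$ with probability at least $1/k$.
\end{theorem}

\begin{proof}
Number the clusters so that $|C_1|\ge\dots\ge|C_k|$. Take $M\ge4n$ with $kn/M^2\le\varepsilon$, and place the elements of $C_j$ at distinct points of $[M^j-1,M^j]$. Points of different clusters are then at least $M$ apart. The cost of $\Gamma$ is at most $n$. Any other division into at most $k$ clusters joins two such points, and so costs at least $M^2/2>n$. This settles $k$-means-ideal.

Call centers $0<c_1<\dots<c_k$ \emph{good} if $c_j\le M^j$ for all $j$. We claim that good seeds lead to $\Gamma$. The order of centers never changes, because each moves within its own Voronoi interval. For good centers and $j<k$ we have $(c_j+c_{j+1})/2<M^{j+1}-1$. Thus each $c_j$ receives elements of $C_1\cup\dots\cup C_j$ only, and the centers stay good.

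Consider the final state and assume, by downward induction on $j$, that each $c_l$ with $l>j$ holds exactly $C_l$. Then all of $C_j$ must go to $c_j$. If $j>1$, this gives $c_j\ge(M^j-1)/n>2M^{j-1}$, as all points are positive. The points of the earlier clusters lie in $(0,M^{j-1}]$ together with $c_{j-1}$, so they are nearer to $c_{j-1}$ than to $c_j$. Hence $c_j$ holds exactly $C_j$, and the claim follows.

At each draw of $k$-means++ after the first, the clusters already seeded have total weight at most $n$, while an unseeded one has weight at least $M^2$. So with probability at least $1-kn/M^2$ every cluster gets one seed, and such seeds are good.

For $k$-means-random, rank the points $1,\dots,n$ from the left. Since $|C_1|+\dots+|C_j|\ge\lceil jn/k\rceil$, the seeds are good if for each $j$ at least $j$ of them have rank at most $\lceil jn/k\rceil$. Space the ranks evenly on a circle of length $n$ and cut it into $k$ half-open arcs of length $n/k$. Let arc $l$ contain $s_l$ seeds. The numbers $s_l-1$ add up to zero. Start just after an arc at which their partial sum is least. Then, for each $j$, the next $j$ arcs contain at least $j$ seeds and at most $\lceil jn/k\rceil$ ranks. Consequently every seed set is made good by one of $k$ fixed cyclic shifts, namely those taking the first rank of an arc to $1$. Each shift preserves the uniform distribution, so the seeds are good with probability at least $1/k$.
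\end{proof}

In particular, the cheapest outcome of $r$ independent runs of $k$-means-random is $\Gamma$ with probability at least $1-(1-1/k)^r$.

\section{Conformance of $k$-means to centric consistency}\label{sec:centric}

Let us recall two standard formulas. For any cluster $A$ and any point $\cc$, expanding the squares gives
\begin{equation}\label{eq:mean}
\sum_{i\in A}\|\x_i-\cc\|^2=\sum_{i\in A}\|\x_i-\m_A\|^2+|A|\,\|\m_A-\cc\|^2 .
\end{equation}
Moving an element $i$ from a cluster $A$ with $|A|\ge2$ to another cluster $B$ changes the cost by
\begin{equation}\label{eq:move}
\frac{|B|}{|B|+1}\|\x_i-\m_B\|^2-\frac{|A|}{|A|-1}\|\x_i-\m_A\|^2 ,
\end{equation}
as one sees by applying (\ref{eq:mean}) to $B\cup\{i\}$ with $\cc=\m_B$ and to $A\setminus\{i\}$ with $\cc=\m_A$.

As in \cite{KK17}, a partition is a \emph{local minimum} if no such move lowers the cost. In a local minimum, and hence in a global one, \emph{each point is at least as near to its own center as to any other center}. This is immediate from (\ref{eq:move}) if $|A|\ge2$, and a singleton coincides with its center.

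\begin{theorem}\label{thm:local}
If $\Gamma$ is a local minimum for $X$, and $X'$ is a $\Gamma^*$ transform of $X$, then $\Gamma$ is a local minimum for $X'$.
\end{theorem}

\begin{proof}
Sizes and centers are unchanged, so we need to check (\ref{eq:move}) only for a move of an element $i$ from the contracted cluster $C$, $|C|\ge2$, to another cluster $B$. Put $\alpha=\sqrt{|C|/(|C|-1)}$ and $\beta=\sqrt{|B|/(|B|+1)}\le\alpha$. By assumption $\beta\|\x_i-\m_B\|\ge\alpha\|\x_i-\m_C\|$. Since $\x_i'$ lies on the segment from $\x_i$ to $\m_C$,
\begin{align*}
\beta\|\x_i'-\m_B\|&\ge\beta\|\x_i-\m_B\|-\beta\|\x_i-\x_i'\|\\
&\ge\alpha\|\x_i-\m_C\|-\alpha\|\x_i-\x_i'\|=\alpha\|\x_i'-\m_C\| .\qedhere
\end{align*}
\end{proof}

With $\alpha=\beta=1$ the same lines cover the weaker notion of local minimum, which asks only that each point be assigned to a nearest center.

We turn to global minima. The idea is that undoing the contraction raises the cost of $\Gamma$ by some amount $D$, and raises the cost of an optimal partition of $X'$ by at most $D$.

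\begin{theorem}\label{thm:global}
If $\Gamma$ is a global minimum for $X$, and $X'$ is a $\Gamma^*$ transform of $X$, then $\Gamma$ is a global minimum for $X'$. Moreover, every global minimum for $X'$ is one for $X$, so a unique minimum remains unique.
\end{theorem}

\begin{proof}
Put the origin at the center of the contracted cluster and let $\vv_i=\x_i-\x_i'$. Each $\vv_i$ is a non-negative multiple of $\x_i'$, and $\sum_i\vv_i=\mathbf{0}$. Let $D=\sum_i(\|\x_i\|^2-\|\x_i'\|^2)$. The centers of $\Gamma$ do not move, so (\ref{eq:mean}) with $\cc=\mathbf{0}$ gives $Q_X(\Gamma)=Q_{X'}(\Gamma)+D$.

Let $\Pi$ be any global minimum for $X'$. Let $\cc_i$ be the center, in $X'$, of the cluster of $\Pi$ containing $i$, and let $\cc_*$ be one of these centers nearest to the origin. Squaring and expanding $\|\x_i'-\cc_i\|\le\|\x_i'-\cc_*\|$ gives
\begin{equation}\label{eq:mono}
2\langle\x_i',\cc_i-\cc_*\rangle\ge\|\cc_i\|^2-\|\cc_*\|^2\ge0 .
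\end{equation}
Hence $\sum_i\langle\vv_i,\cc_i\rangle\ge\sum_i\langle\vv_i,\cc_*\rangle=0$. By the optimality of $\Gamma$ and then by (\ref{eq:mean}),
\begin{align*}
Q_{X'}(\Gamma)+D=Q_X(\Gamma)\le Q_X(\Pi)&\le\sum_i\|\x_i-\cc_i\|^2\\
&=Q_{X'}(\Pi)+D-2\sum_i\langle\vv_i,\cc_i\rangle\\
&\le Q_{X'}(\Pi)+D .
\end{align*}
So $\Gamma$ is a global minimum for $X'$. The two ends of the chain are therefore equal, and $Q_X(\Pi)=Q_X(\Gamma)$.
\end{proof}

Together with Section \ref{sec:rich}, the last two theorems prove the main result.

\begin{theorem}[K{\l}opotek and K{\l}opotek \cite{KK17}]\label{thm:main}
For all $m\ge1$ and $1\le k\le n$, $k$-means on $n$ points of $\mathbb{R}^m$ is scale-invariant, $k$-rich and centric-consistent.
\end{theorem}

\section{Shrinking a cluster by unequal factors}\label{sec:unequal}

It is remarked without proof in \cite{KK17} that the elements need not be contracted equally, provided that the gravity center stays in place. For global minima this now follows at once, and the point of contraction may be arbitrary.

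\begin{theorem}\label{thm:unequal}
Let $\Gamma$ be a global minimum for $X$, let $C\in\Gamma$ and let $\p\in\mathbb{R}^m$. Put $\x_i'=\p+\lambda_i(\x_i-\p)$ with $0<\lambda_i\le1$ for $i\in C$, and $\x_i'=\x_i$ otherwise. If $C$ has the same center in $X'$ as in $X$, then the conclusions of Theorem \ref{thm:global} hold.
\end{theorem}

\begin{proof}
Put the origin at $\p$. Then $\vv_i=(\lambda_i^{-1}-1)\x_i'$ for $i\in C$ and $\vv_i=\mathbf{0}$ otherwise, so each $\vv_i$ is a non-negative multiple of $\x_i'$. The centers of $\Gamma$ do not move, and thus $\sum_i\vv_i=\mathbf{0}$. The proof of Theorem \ref{thm:global} used nothing else about $X'$.
\end{proof}

For a non-empty $P\subseteq C$, take $\p=\m_P$, with $\lambda_i=\lambda$ on $P$ and $\lambda_i=1$ on $C\setminus P$. This recovers \cite[Theorem 7]{K22}.

\section{Conclusions and future work}\label{sec:concl}

We have shown that the preservation of the optimal $k$-means partition rests on two facts: an optimal partition assigns each point to a nearest center, and the displacements are directed towards one point and add up to zero. No subclusters, auxiliary partitions or interpolation in $\lambda$ are required.

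The results of \cite{KK17} on motion consistency and on gaps between clusters are separate from Theorem \ref{thm:main} and were not treated here. It would be interesting to describe all displacements within a cluster that preserve its optimality wherever the other clusters lie. Theorem \ref{thm:unequal} and its iterates provide one family of them.

\begin{thebibliography}{99}

\bibitem{AV} D.~Arthur and S.~Vassilvitskii. $k$-means++: the advantages of careful seeding. In \emph{Proc.\ SODA}, 1027--1035, 2007.

\bibitem{BA} S.~Ben-David and M.~Ackerman. Measures of clustering quality: a working set of axioms for clustering. In \emph{Proc.\ NIPS}, 2008.

\bibitem{CKM} V.~Cohen-Addad, V.~Kanade and F.~Mallmann-Trenn. Clustering redemption -- beyond the impossibility of Kleinberg's axioms. In \emph{Proc.\ NeurIPS}, 2018.

\bibitem{DH} R.~O.~Duda and P.~E.~Hart. \emph{Pattern Classification and Scene Analysis}. Wiley, 1973.

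\bibitem{DM} A.~Dvoretzky and Th.~Motzkin. A problem of arrangements. \emph{Duke Math.\ J.}, 14:305--313, 1947.

\bibitem{Kleinberg} J.~Kleinberg. An impossibility theorem for clustering. In \emph{Proc.\ NIPS}, 2002.

\bibitem{K22} M.~A.~K{\l}opotek. A clustering preserving transformation for $k$-means algorithm output. arXiv:2202.10455, 2022.

\bibitem{Kpoor} M.~A.~K{\l}opotek. $K$-means is probabilistically poor. \emph{Studia Informatica. System and Information Technology}, 27(2):5--26, 2022.

\bibitem{K24} M.~A.~K{\l}opotek. Wide gaps and Kleinberg's clustering axioms for $k$-means. \emph{Int.\ J.\ Appl.\ Math.\ Comput.\ Sci.}, 34(1):135--147, 2024.

\bibitem{KK22} M.~A.~K{\l}opotek and R.~A.~K{\l}opotek. Towards continuous consistency axiom. arXiv:2202.06015, 2022.

\bibitem{KK23} M.~A.~K{\l}opotek and R.~A.~K{\l}opotek. On the discrepancy between Kleinberg's clustering axioms and $k$-means clustering algorithm behavior. \emph{Machine Learning}, 2023. doi:10.1007/s10994-023-06308-x.

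\bibitem{KK17} R.~K{\l}opotek and M.~K{\l}opotek. On the discrepancy between Kleinberg's clustering axioms and $k$-means clustering algorithm behavior. arXiv:1702.04577, 2017.

\bibitem{KDGT} D.~Kuroda, M.~Dreveton, M.~Grossglauser and P.~Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.

\bibitem{TV} M.~Telgarsky and A.~Vattani. Hartigan's method: $k$-means clustering without Voronoi. In \emph{Proc.\ AISTATS}, PMLR 9:820--827, 2010.

\end{thebibliography}

\end{document}
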